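# Instance-Optimal Differentially Private Selection with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** When candidates are judged by several objectives, the answer to a selection query is a set, such as a Pareto front. We propose *Shifted Noisy Front* (SNF), an $(\varepsilon,\delta)$-differentially private mechanism that releases this set for any finite or infinite family of objectives. With $m$ candidates and polynomially small $\delta$, its error on every instance is within a factor $O(\log m)$ of the local minimax error, up to an additive $O(\log^2 m\log(1/\delta)/\varepsilon)$. Neither term depends on the number of objectives, the range of the utilities or the size of the front. The mechanism is calibrated to an efficiently computable smooth bound, and we prove that whenever this bound is large, a fingerprinting code can be embedded near the instance. For $k$ criteria with range $n$, it follows that the optimal worst-case error grows as $n^{(k-1)/(k+1)}$ for Pareto fronts and as $n^{(k-1)/(k+3)}$ for the optima of all weightings, up to logarithmic factors.

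## 1. Introduction

Differentially private selection asks for a high-scoring candidate when the scores depend on sensitive data. The standard mechanisms [1, 2, 3] set their noise for the worst database.

Chaves, Farias, Perez, Mesquita and Machado [4] ask how selection can adapt to the database at hand, and propose a noisy maximum scaled by smooth sensitivity [5]. They close with three difficulties. Their sensitivity is a maximum over all candidates, including irrelevant ones. It is expensive to compute. Finally, many tasks have several objectives that no single weighting or ranking captures, and they leave this case for future work.

We determine the error of multi-objective selection, instance by instance, up to logarithmic factors. It is governed by the *contention* of the instance: give every candidate an independent random bonus, and count the candidates that are then close to the line between winning some objective and winning none. Clear winners and clear losers contribute almost nothing. A crowd of candidates tied on one objective contributes a constant, because the bonuses break the tie. Computing the count requires no search over neighboring databases.

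**Problem Statement.** There are $m\ge2$ candidates and a family of utility functions, each of sensitivity one. We must privately release a set of candidates, called a *menu*. It has error $\alpha$ if every objective has an $\alpha$-optimal candidate on the menu, and every candidate on the menu is $\alpha$-optimal for some objective. With one objective, this is ordinary selection.

**Contributions.**

i) We give the SNF mechanism. It is $(\varepsilon,\delta)$-private and chooses its own noise scale. Its error is, up to logarithms, the square root of the contention divided by $\varepsilon$ (Theorems 4.2 and 4.4). It can also be run with smooth sensitivity (Corollary 4.3).

ii) We prove a matching lower bound around every instance. SNF is thus within $O(\log m)$ of mechanisms that are designed for that instance and have the same privacy parameters, up to a polylogarithmic additive term (Theorem 4.8). This is the main result.

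iii) We deduce the optimal worst-case exponents for Pareto fronts and for weighted objectives (Theorems 5.1 and 6.1). For two criteria they are $1/3$ and $1/5$.

Section 2 fixes definitions and Section 3 reviews earlier work. Section 4 presents SNF, Sections 5 and 6 apply it, and Section 7 concludes. The longer proofs are in the appendix.

## 2. Preliminaries

Databases are multisets of records, and neighbors differ by adding or removing one record. The candidate set is $\mathcal R$, with $|\mathcal R|=m$. Throughout, $0<\varepsilon\le1$ and $0<\delta,\eta<1/2$, where $\eta$ is a failure probability. We write

$$L=\ln(4/\delta),\qquad \Lambda=\lceil 2\ln(8m/\eta)\rceil .$$

**Definition 2.1 (Differential privacy [2]).** A mechanism $M$ is $(\varepsilon,\delta)$-private if $\Pr[M(x)\in O]\le e^\varepsilon\Pr[M(x')\in O]+\delta$ for all neighbors $x,x'$ and all events $O$.

By iteration, databases at distance at most $g$ satisfy

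$$\Pr[M(x)\in O]\le e^{\varepsilon g}\big(\Pr[M(x')\in O]+\delta/\varepsilon\big).\tag{1}$$

An *instance* is a real array $u=(u_i(r))_{i\in I,\,r\in\mathcal R}$, where $I$ is a nonempty set of objectives. We assume $\sup_i|u_i(r)-u_i(s)|<\infty$ for all $r,s$. Each database determines an instance, and the instances of neighbors differ by at most $1$ in each entry. For $\xi\in\mathbb R^{\mathcal R}$, the instance $u+\xi$ has entries $u_i(r)+\xi_r$.

**Definition 2.2 (Margin and menu).** The *margin* of $r$ is

$$\mu_r(u)=\sup_{i\in I}\Big(u_i(r)-\max_{s\ne r}u_i(s)\Big).$$

A set $P\subseteq\mathcal R$ is an *$\alpha$-menu* of $u$ if it has both of these properties:

- *Coverage:* $\max_{r\in P}u_i(r)\ge\max_{r\in\mathcal R}u_i(r)-\alpha$ for every $i$.
- *Soundness:* $\mu_r(u)\ge-\alpha$ for every $r\in P$.

**Lemma 2.3.**

(a) Changing every entry of $u$ by at most $a$ changes every margin by at most $2a$.

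(b) An $\alpha$-menu contains every $r$ with $\mu_r>\alpha$ and no $r$ with $\mu_r<-\alpha$.

(c) We have $\mu_r(u+\xi)=\xi_r-T_r(\xi)$, where $T_r$ does not depend on $\xi_r$, is nondecreasing in the other coordinates, and satisfies $T_r(\xi+t\mathbf 1)=T_r(\xi)+t$.

*Proof.* Parts (a) and (b) follow from the definition. For (c), take $T_r(\xi)=\inf_i\big(\max_{s\ne r}(u_i(s)+\xi_s)-u_i(r)\big)$. ∎

Our benchmark is a local minimax error, in the spirit of [6, 7]. We make $u$ public and keep private only some additional approval ballots. A *ballot* is a subset of $\mathcal R$. For a database $x$ of ballots, $v_r(x)$ is the number of ballots that contain $r$.

**Definition 2.4 (Local minimax error).** $\mathrm{OPT}(u,R)$ is the infimum of all $\alpha$ for which some $(\varepsilon,\delta)$-private mechanism, on every database $x$ of at most $R$ ballots, returns an $\alpha$-menu of $u+v(x)$ with probability at least $2/3$. Also, $\mathrm{OPT}(u)=\sup_R\mathrm{OPT}(u,R)$.

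The competing mechanism may depend on $u$ and $R$ and has unlimited running time. Ignoring the ballots gives $\mathrm{OPT}(u,R)\le R$, so a lower bound of $\alpha$ needs a radius of at least $\alpha$.

We use two published results.

**Lemma 2.5 (AboveThreshold [2, Theorem 3.23]).** Let $q_1,q_2,\dots$ have sensitivity one. Draw independent $\nu_0\sim\mathrm{Lap}(4/\varepsilon)$ and $\nu_j\sim\mathrm{Lap}(8/\varepsilon)$. Reporting the first $j$ with $q_j+\nu_j\ge\nu_0$, or that none exists, is $(\varepsilon/2,0)$-private.

**Theorem 2.6 (Tardos [8, Theorems 1 and 2]).** Let $p\ge4$ be an integer and $0<\gamma<1$. There is a random binary matrix with $p$ rows and $100p^2\lceil\ln(1/\gamma)\rceil$ columns, together with a rule that accuses a set of rows when given a binary word, such that:

(a) If the word is computed from the rows other than $j$, then $j$ is accused with probability at most $\gamma$.

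(b) If the word is computed from the matrix, then the probability that it agrees with every constant column and no row is accused is at most $\gamma$.

## 3. Private Selection with Several Objectives

**Single-objective mechanisms.** The exponential mechanism [1], report-noisy-max [2] and permute-and-flip [3] have error $O(\log m/\varepsilon)$. The large margin mechanism [9] adapts to the number of nearly optimal candidates. Local dampening [10] and the proposals in [4, 11] adapt to local sensitivity. Running a mechanism once per objective costs a factor of about $\sqrt{|I|}$ by composition, and the families in Sections 5 and 6 are infinite. Our proofs use no theorem of [4].

**Pareto and aggregation scores.** The closest work is [12]. It combines the objectives into a Pareto score or a fixed weighted sum, and selects by that score with global or local sensitivity. We know of no earlier matching bounds for releasing a whole front, in the worst case or for individual instances.

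**Paying for borderline answers.** Propose-test-release [13], BetweenThresholds [14] and target charging [15] make clear-cut answers nearly free. Applied to the margins, they give an error that grows as the square root of the number of borderline candidates. This number can be of order $m$ even for one objective, where logarithmic error is possible. SNF uses the same principle after random shifts have thinned out the borderline candidates.

**Techniques from elsewhere.** Exponential random shifts are used for graph decomposition by Miller, Peng and Xu [16]. Conditioning on all coordinates but one to expose a threshold is the method of the isolation lemma [17] and of smoothed analysis [18]. The steep end of our response curve resembles the bounded noise of Dagan and Kur [19]. Fingerprinting lower bounds for privacy were developed in [20], and Steinke and Ullman [21] combined them with group privacy. The new step is Lemma 4.6, which finds room for such a code near any instance of high contention.

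## 4. Shifted Noisy Front

**Definition 4.1 (Contention).** For a scale $\sigma>0$, let

$$c_\sigma(u,\xi)=\sum_{r}e^{-2|\mu_r(u+\xi)|/\sigma},\qquad K_\sigma(u)=\mathbb E\,c_\sigma(u,\xi),$$

where the expectation is over independent $\xi_r\sim\mathrm{Lap}(\sigma)$.

By Lemma 2.3(a), $1+c_\sigma$ changes by a factor of at most $e^{4/\sigma}$ between neighbors. It is therefore smooth in the sense of [5], although it is computed from the given database alone.

Fix $A=3\cdot10^6$; we have not optimized constants. Define the smallest scale, the contention budget and the response curve by

$$\sigma_0=\frac{A\Lambda L}{\varepsilon},\qquad B_\sigma=\frac{(\varepsilon\sigma)^2}{AL},\qquad
y(t)=\begin{cases}t+1,&t\le-1,\\ \min\{\Lambda,\ 1/|t|-1\},&-1<t<0,\\ \Lambda,&t\ge0.\end{cases}$$

**Algorithm 1: Shifted Noisy Front**

1. Draw $Z^1,\dots,Z^\Lambda\in\mathbb R^{\mathcal R}$ with independent $\mathrm{Lap}(1)$ entries.
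2. For $j=0,\dots,\lceil\log_2m\rceil$, set $\sigma=2^j\sigma_0$. For $\ell=1,\dots,\Lambda$, give AboveThreshold the query
$$q=\frac\sigma4\left(\ln\frac{B_\sigma}{1+c_\sigma(u,\sigma Z^\ell)}-1\right).$$
Stop at the first accepted pair $(\sigma,\ell)$. If there is none, return $\mathcal R$.
3. Let $t_r=2\mu_r(u+\sigma Z^\ell)/\sigma$. Put each $r$ in $P$ independently with probability $e^{y(t_r)}/(1+e^{y(t_r)})$. Return $P$.

The algorithm computes the margins of $O(\Lambda^2)$ instances and uses the objectives in no other way.

### 4.1. Privacy Guarantees

**Theorem 4.2.** If $u$ and $u'$ differ by at most $1$ in every entry, then $\Pr[\mathrm{SNF}(u)\in O]\le e^\varepsilon\Pr[\mathrm{SNF}(u')\in O]+\delta$ for every event $O$. In particular, SNF is $(\varepsilon,\delta)$-private.

*Proof.* See Appendix A.1.

A global sensitivity bound can be avoided by the standard device of privately bounding the local one.

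**Corollary 4.3.** Suppose that $S>0$ and that, for all neighbors $x,x'$, the instances differ entrywise by at most $S(x)$ and $S(x)\le e^{\varepsilon/L}S(x')$. Let $\hat S=S(x)\exp(1+\mathrm{Lap}(1/L))$. Running SNF on $u/\hat S$ is $(2\varepsilon,2\delta)$-private, and $S(x)\le\hat S\le e^2S(x)$ with probability at least $1-\delta$.

*Proof.* The function $\ln S$ has sensitivity $\varepsilon/L$, so $\hat S$ is $(\varepsilon,0)$-private. The bounds on $\hat S$ fail with probability $e^{-L}$. For each value $\hat S\ge S(x)$, Theorem 4.2 applies to the two rescaled instances. ∎

### 4.2. Utility Analysis

**Theorem 4.4.** Let $\sigma=2^j\sigma_0$ for an integer $j\ge0$, and suppose $K_\sigma(u)\le B_\sigma/20$. Then SNF returns a $3\sigma\Lambda$-menu with probability at least $1-\eta$.

*Proof.* See Appendix A.2.

Let $f$ be the density of $\mathrm{Lap}(\sigma)$. It satisfies

$$e^{-|a-b|/\sigma}\le f(a)/f(b)\le e^{|a-b|/\sigma}.\tag{2}$$

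**Lemma 4.5.** $K_\sigma(u)\le2\sigma\sum_r\mathbb E f(T_r(\xi))\le15\,\mathbb E\,\#\{r:\mu_r(u+\xi)>\sigma\}$.

*Proof.* Condition on the coordinates other than $r$, which fixes $T=T_r(\xi)$. By (2), $\int e^{-2|a-T|/\sigma}f(a)\,da\le2\sigma f(T)$. Also by (2), $\Pr[T+\sigma<\xi_r<T+2\sigma]\ge e^{-2}\sigma f(T)$. Sum over $r$ and use $2e^2<15$. ∎

An objective has at most one strict winner, so $K_\sigma\le\min\{m,15|I|\}$. Up to logarithms, SNF thus matches both adding noise to every margin and selecting once per objective.

We now show that high contention is an obstacle for every mechanism. Call a set $S\subseteq\mathcal R$ *$h$-switchable with base* $b\in\mathbb Z_{\ge0}^{\mathcal R}$ if, for every $v\in[0,h]^{\mathcal R}$ supported on $S$ and every $r\in S$,

$$v_r=h\ \Rightarrow\ \mu_r(u+b+v)>h/10,\qquad v_r=0\ \Rightarrow\ \mu_r(u+b+v)<-h/10 .$$

Each member of $S$ can then be forced onto or off the menu, whatever happens to the other members.

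**Lemma 4.6.** For every instance $u$ and every integer $h$ with $40\le h\le\sigma$, there is an $h$-switchable set $S$ with a base $b$ such that

$$|S|\ge\frac{hK_\sigma(u)}{44\sigma}-1,\qquad \|b\|_\infty+h\le3\sigma\Lambda .$$

**Lemma 4.7.** Let $\delta\le(\varepsilon/10m)^2$, and let $h\ge L/\varepsilon$ be an integer. Suppose $S$ is $h$-switchable with base $b$ and $|S|\ge10^5(\varepsilon h)^2/L$. Consider the databases $x$ formed by $\|b\|_\infty$ fixed ballots with count vector $b$ and $h$ further ballots contained in $S$. No $(\varepsilon,\delta)$-private mechanism returns an $(h/10)$-menu of $u+v(x)$ with probability $2/3$ on all of them.

Both lemmas are proved in Appendix A.3.

**Theorem 4.8 (Instance optimality).** There is an absolute constant $C$ for which the following holds. Let $\delta\le(\varepsilon/10m)^2$, let $u$ be any instance, and let $R\ge C\Lambda^2L/\varepsilon$. If

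$$\mathrm{OPT}(u,R)\le\frac{R}{C\Lambda},$$

then SNF returns an $R$-menu of $u$ with probability at least $1-\eta$. In particular, with that probability its error is at most

$$C\Lambda\cdot\mathrm{OPT}(u)+C\Lambda^2L/\varepsilon .$$

*Proof.* Let $\sigma$ be the largest number $2^j\sigma_0$ with $3\sigma\Lambda\le R$. For large $C$ we have $j\ge0$, and $\sigma>R/(6\Lambda)$. By Theorem 4.4, it suffices to rule out $K_\sigma(u)>B_\sigma/20$.

Suppose this inequality holds, and put $h=\lfloor\sigma/(10^8A)\rfloor$. For large $C$, we have $h\ge\max\{40,L/\varepsilon\}$ and $h/10>R/(C\Lambda)$. Lemma 4.6 gives an $h$-switchable set with $\|b\|_\infty+h\le R$ and

$$|S|\ge\frac{h\,\varepsilon^2\sigma}{880AL}-1\ge\frac{10^8}{880}\cdot\frac{(\varepsilon h)^2}{L}-1\ge10^5\,\frac{(\varepsilon h)^2}{L}.$$

Lemma 4.7 now gives $\mathrm{OPT}(u,R)\ge h/10$, a contradiction. For the last claim, take $R=C\Lambda\cdot\mathrm{OPT}(u)+C\Lambda^2L/\varepsilon$. ∎

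SNF is not told $R$. If any private mechanism beats the trivial error at radius $R$ by a logarithmic factor, then SNF has error at most $R$.

**Corollary 4.9.** For a large enough absolute constant $C$, suppose that at most $w$ candidates have $|\mu_r(u)|\le R$ and that $R\ge C(\Lambda\sqrt{wL}+\Lambda^2L)/\varepsilon$. Then SNF returns an $R$-menu with probability at least $1-\eta$. If $w=0$, this menu is exactly the set of winners, however large that set is.

*Proof.* Choose $\sigma$ as in Theorem 4.8. When $\|\xi\|_\infty\le\sigma\Lambda$, each candidate with $|\mu_r(u)|>R$ contributes at most $e^{-2\Lambda}$ to $c_\sigma$. Hence $K_\sigma\le w+me^{-2\Lambda}+m^2e^{-\Lambda}\le w+1\le B_\sigma/20$. Apply Theorem 4.4 and Lemma 2.3(b). ∎

In the applications, each candidate has a vector of criteria $p(x,r)\in[0,n]^k$ whose coordinates have sensitivity one. The objectives are $u_i(r)=F_i(p(x,r))$, where each $F_i:\mathbb R^k\to\mathbb R$ is nondecreasing and satisfies $F_i(p+t\mathbf1)=F_i(p)+t$. Such objectives also have sensitivity one. Let $N(s,\gamma)$ be the largest number of points in $[0,s]^k$ that each have margin greater than $\gamma$ against the others.

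**Proposition 4.10.** Suppose $N(s,\gamma)=\Theta((s/\gamma)^d)$ for $s\ge\gamma$, where $d>0$. Put

$$\alpha_d=\min\left\{\frac{\sqrt{mL}}{\varepsilon},\ \ n^{\frac d{d+2}}\Big(\frac L{\varepsilon^2}\Big)^{\frac1{d+2}}\right\}.$$

(i) SNF has error $O(\Lambda\alpha_d+\Lambda^2L/\varepsilon)$ with probability at least $1-\eta$.

(ii) Let $\delta\le(\varepsilon/10m)^2$ and $CL/\varepsilon\le\alpha_d\le n$, for a large enough constant $C$. For some criteria, every $(\varepsilon,\delta)$-private mechanism with success probability $2/3$ has worst-case error $\Omega(\alpha_d)$.

The constants depend only on $d$ and on those in the hypothesis.

*Proof.* See Appendix A.4.

## 5. Application — Pareto Fronts

### 5.1. Problem Statement

We want a set $P$ with two properties. Every candidate $r$ has some $s\in P$ with $p(s)\ge p(r)-\alpha\mathbf1$. No member of $P$ is beaten by more than $\alpha$ in all criteria at once. The first property is the additive form of an approximate Pareto set [22], and the second rules out listing every candidate.

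These sets are exactly the $\alpha$-menus of the family $F_z(p)=\min_j(p_j-z_j)$, $z\in\mathbb R^k$. Indeed, $F_z(p(r))-F_z(p(s))\le\max_j(p_j(r)-p_j(s))$, with equality at $z=p(r)$. This also shows that

$$\mu_r=\min_{s\ne r}\max_j\big(p_j(r)-p_j(s)\big).$$

### 5.2. Private Mechanism and Sensitivity Analysis

All margins can be computed in time $O(m^2k)$. SNF is therefore efficient and instance-optimal for every $k$, with constants independent of $k$. The worst case does depend on $k$.

**Theorem 5.1.** For fixed $k\ge2$, Proposition 4.10 holds for Pareto fronts with $d=k-1$. With enough candidates, the optimal error is $n^{(k-1)/(k+1)}\varepsilon^{-2/(k+1)}$ up to logarithmic factors.

*Proof.* If two points have margins above $\gamma$, their difference has one coordinate above $\gamma$ and one below $-\gamma$. Their images under $p\mapsto(p_j-p_k)_{j<k}$ are then more than $\gamma$ apart in the maximum norm. The images lie in $[-s,s]^{k-1}$, so $N(s,\gamma)=O((s/\gamma)^{k-1})$.

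Conversely, take the grid of spacing $2\gamma$ in $[0,s]^k$ and keep the points with the most common coordinate sum. There are $\Omega((s/\gamma)^{k-1})$ of them, and each exceeds every other by at least $2\gamma$ in some coordinate. ∎

## 6. Application — Weighted Objectives

### 6.1. Problem Statement

A user may intend to weight the criteria without knowing the weights yet. The menu must then serve every $F_w(p)=\langle w,p\rangle$ with $w$ in the probability simplex. For example, the candidates may be classifiers, and the two criteria their numbers of true positives and true negatives. The menu then contains a nearly optimal classifier for every ratio of misclassification costs.

### 6.2. Private Mechanism and Sensitivity Analysis

Each margin $\mu_r=\max_w\min_{s\ne r}\langle w,p(r)-p(s)\rangle$ is the value of a linear program. SNF is again efficient and instance-optimal for every $k$.

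**Theorem 6.1.** For fixed $k\ge2$, Proposition 4.10 holds for weighted objectives with $d=(k-1)/2$. With enough candidates, the optimal error is $n^{(k-1)/(k+3)}\varepsilon^{-4/(k+3)}$ up to logarithmic factors.

*Proof.* The upper bound follows Dudley's argument for convex bodies [23]. Suppose each point $p_r$ wins by more than $\gamma$ under a weight vector $w_r$. Then $\langle w_r-w_{r'},p_r-p_{r'}\rangle>2\gamma$ for $r\ne r'$. Let $\Pi$ be the orthogonal projection onto $\mathbf1^\perp$, and put $z_r=\Pi p_r+sw_r$. Since $w_r-w_{r'}\in\mathbf1^\perp$,

$$\|z_r-z_{r'}\|_2^2\ge4s\,\langle w_r-w_{r'},p_r-p_{r'}\rangle>8s\gamma .$$

The points $z_r$ lie in a $(k-1)$-dimensional ball of radius $O(s)$. Hence there are $O((s/\gamma)^{(k-1)/2})$ of them.

Conversely, the nonnegative part of the sphere of radius $s$ contains $\Omega((s/\gamma)^{(k-1)/2})$ points at mutual distance at least $2k^{1/4}\sqrt{s\gamma}$. Under $w=p/\|p\|_1$, such a point $p$ beats any other $p'$ by $\|p-p'\|_2^2/(2\|p\|_1)\ge2\gamma$. ∎

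## 7. Conclusion

Contention characterizes the error of private multi-objective selection on each instance, up to logarithmic factors and for any family of objectives. Only candidates near the front affect it, and it is computed from the given database alone.

The results are theoretical and the constants are large. A factor $O(\log m)$ and a polylogarithmic additive term remain between the bounds, and we do not know how far they can be reduced. SNF releases the identities of the candidates; publishing their utilities would need additional budget. We have not treated pure differential privacy.

## Appendix A. Shifted Noisy Front proofs

### A.1. Privacy proof

*Proof of Theorem 4.2.* Fix $Z^1,\dots,Z^\Lambda$, which are independent of the data.

**The search.** Each query in Step 2 changes by at most $1$ between $u$ and $u'$. By Lemma 2.5, the probability of each outcome of that step changes by a factor of at most $e^{\varepsilon/2}$.

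Let $\mathcal N$ be the event that all noises in AboveThreshold are below $\sigma_0/8$ in absolute value. There are at most $\Lambda(\Lambda+1)+1\le e^{2\Lambda}$ of them, so

$$\Pr[\mathcal N^c]\le e^{2\Lambda-A\Lambda L/64}\le e^{-\Lambda-L}.$$

On $\mathcal N$, an accepted query has $q>-\sigma/4$, and a query with $q\ge\sigma/4$ is accepted if reached. That is,

$$\text{accepted}\ \Rightarrow\ c_\sigma\le B_\sigma,\qquad 1+c_\sigma\le B_\sigma/e^2\ \Rightarrow\ \text{accepted if reached}.\tag{3}$$

**The coins.** Fix a pair $(\sigma,\ell)$ with $c_\sigma(u,\sigma Z^\ell)\le B_\sigma$. Let $Q$ and $Q'$ be the laws of Step 3 on $u$ and $u'$. Put $\kappa=4/\sigma$ and $\lambda=4L/\varepsilon\ge1$. Then $|t_r-t_r'|\le\kappa$ and

$$\lambda\kappa(1+\Lambda)\le32/A\le1/8.$$

Consider one candidate and drop its subscript. Write $y=y(t)$, $D=y(t)-y(t')$ and $\psi(a)=\ln(1+e^a)$. The contribution of this candidate to $\ln\mathbb E_Q(Q/Q')^\lambda$ is

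$$\psi(y+\lambda D)-(1+\lambda)\psi(y)+\lambda\psi(y-D)\ \le\ \lambda^2D^2\max_{|a-y|\le\lambda|D|}e^{-|a|}.\tag{4}$$

The inequality is Taylor's theorem at $y$: the linear terms cancel, and $\psi''(a)\le e^{-|a|}$.

Let $w(t)=1+\max\{y(t),0\}\in[1,1+\Lambda]$. The curve $y$ is continuous with slope at most $w(t)^2$, and $1/w(t)$ is $1$-Lipschitz. Write $w=w(t)$. Since $\kappa w\le1/2$, the function $w(\cdot)$ is at most $2w$ between $t$ and $t'$. Therefore

$$|D|\le4\kappa w^2,\qquad\lambda|D|\le w/2 .$$

There are three cases.

- If $t\ge1$, then $t'\ge0$ and $D=0$.
- If $t\le-1$, then $w=1$ and $|y|=|t|-1$. So (4) is at most $16\lambda^2\kappa^2e^{3/2-|t|}$.
- If $|t|<1$, then $y=w-1$. So (4) is at most $16\lambda^2\kappa^2w^4e^{1-w/2}\le3300\lambda^2\kappa^2$.

In each case, (4) is at most $10^4\lambda^2\kappa^2e^{-|t|}$. The coins are independent and $\sum_re^{-|t_r|}=c_\sigma\le B_\sigma$. Hence

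$$\ln\mathbb E_Q(Q/Q')^\lambda\le10^4\Big(\frac{16L}{\varepsilon\sigma}\Big)^2\frac{(\varepsilon\sigma)^2}{AL}\le L .$$

Markov's inequality gives $\Pr_Q[Q/Q'>e^{\varepsilon/2}]\le e^{L-\lambda\varepsilon/2}=\delta/4$. Thus $Q(O)\le e^{\varepsilon/2}Q'(O)+\delta/4$ for every $O$.

**Combining the steps.** Sum over the outcomes of Step 2. By (3), the pairs with $c_\sigma(u,\sigma Z^\ell)>B_\sigma$ have total probability at most $\delta/4$ on input $u$. The bound on the coins applies to every other pair. If no pair is accepted, the output is constant. Hence $\Pr[\mathrm{SNF}(u)\in O]\le e^\varepsilon\Pr[\mathrm{SNF}(u')\in O]+\delta/2$. Averaging over the vectors $Z^\ell$ completes the proof. ∎

### A.2. Utility proof

*Proof of Theorem 4.4.* The largest scale in Step 2 has $B_\sigma\ge Am^2\ge20K_\sigma$, so it always satisfies the hypothesis. We may therefore assume that $\sigma$ is one of the scales in Step 2.

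Since $B_\sigma\ge A$, we have $\mathbb E(1+c_\sigma)\le1+B_\sigma/20\le B_\sigma/(2e^2)$. By Markov's inequality, each $\ell$ independently has $1+c_\sigma(u,\sigma Z^\ell)\le B_\sigma/e^2$ with probability at least $1/2$.

Each of the following events fails with probability at most $\eta/8$:

1. Some $\ell$ satisfies this inequality. The failure probability is at most $2^{-\Lambda}$.
2. The event $\mathcal N$ holds.
3. Every $\|Z^\ell\|_\infty\le\Lambda$. The failure probability is at most $m\Lambda e^{-\Lambda}\le me^{-\Lambda/2}$.
4. Step 3, if it runs, includes every $r$ with $t_r\ge0$ and no $r$ with $t_r\le-\Lambda-1$. The failure probability is at most $me^{-\Lambda}$.

Assume all four. By (3), the search stops at some scale $\sigma'\le\sigma$. Its shift $\xi$ satisfies $\|\xi\|_\infty\le\sigma\Lambda$.

For any objective $i$, a maximizer of $u_i(r)+\xi_r$ has $t_r\ge0$ and so belongs to $P$. It is $2\sigma\Lambda$-optimal for $u_i$, which proves coverage.

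Every $r\in P$ has $\mu_r(u+\xi)\ge-\sigma(\Lambda+1)/2\ge-\sigma\Lambda$. Lemma 2.3(a) gives $\mu_r(u)\ge-3\sigma\Lambda$, which proves soundness. ∎

### A.3. Optimality proofs

*Proof of Lemma 4.6.* Raising some candidates raises the thresholds of the others, so the switches may interfere. However, raising all candidates by $h$ raises each threshold by exactly $h$. We divide this increase between two random stages.

Draw $\xi$ with independent $\mathrm{Lap}(\sigma)$ entries. Independently, assign each candidate to $H_1$ or $H_2$ by a fair coin. Put

$$\xi^0=\xi,\qquad\xi^1=\xi+h\mathbf1_{H_1},\qquad\xi^2=\xi+h\mathbf1,\qquad T_r^j=T_r(\xi^j).$$

By Lemma 2.3(c), $T_r^0\le T_r^1\le T_r^2=T_r^0+h$. These three numbers depend neither on $\xi_r$ nor on the coin of $r$. For $j=1,2$, define the possibly empty intervals and the sets

$$J_r^j=\big(T_r^j-\tfrac{7h}8,\ \ T_r^{j-1}-\tfrac h8\big),\qquad S_j=\{r\in H_j:\xi_r\in J_r^j\}.$$

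**The switches are independent.** Let $v\in[0,h]^{\mathcal R}$ be supported on $S_j$, and let $r\in S_j$. Then $\xi^{j-1}\le\xi^{j-1}+v\le\xi^j$ and $\xi_r^{j-1}=\xi_r$. By monotonicity,

$$\xi_r+v_r-T_r^j\ \le\ \mu_r(u+\xi^{j-1}+v)\ \le\ \xi_r+v_r-T_r^{j-1}.$$

The margin is thus above $h/8$ if $v_r=h$, and below $-h/8$ if $v_r=0$.

**There are many switches.** The length of $J_r^j$ is at least $3h/4-(T_r^j-T_r^{j-1})$. The two lengths therefore sum to at least $h/2$. Both intervals lie within $h\le\sigma$ of $T_r^0$, where (2) gives $f\ge f(T_r^0)/e$. Conditioning on the shifts and coins of the other candidates yields

$$\Pr[r\in S_1\cup S_2]\ge\frac h{4e}\,\mathbb Ef(T_r^0).$$

By Lemma 4.5, $\mathbb E(|S_1|+|S_2|)\ge hK_\sigma/(8e\sigma)$. Outcomes with $\|\xi\|_\infty>\sigma\Lambda$ contribute at most $m^2e^{-\Lambda}\le1$ to this expectation. So some outcome has $\|\xi\|_\infty\le\sigma\Lambda$ and, for some $j$, $|S_j|\ge hK_\sigma/(44\sigma)-1$.

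**The base.** Round each coordinate of $\xi^{j-1}$ down. This changes each margin by at most $1$, and $h/8-1\ge h/10$. Then subtract the smallest coordinate from all coordinates, which changes no margin. The result is a nonnegative integer vector $b$ with $\|b\|_\infty+h\le2\sigma\Lambda+2h+1\le3\sigma\Lambda$. ∎

*Proof of Lemma 4.7.* We follow [21]. The assumption on $\delta$ gives

$$L>7,\qquad m\delta/\varepsilon\le\sqrt\delta/10=e^{-L/2}/5 .$$

Let $g=\lfloor L/(4\varepsilon)\rfloor\ge L/(8\varepsilon)$ and $p=\lceil h/g\rceil$. Then $4\le p\le16\varepsilon h/L$. Apply Theorem 2.6 with $\gamma=e^{-L}$. The number of columns is at most $200p^2L\le10^5(\varepsilon h)^2/L\le|S|$, and in particular $p\le m$.

Identify the columns with distinct members of $S$, so that each row is a ballot. Form $x$ from the fixed ballots and between $1$ and $g$ copies of each row, using $h$ copies in total. Suppose a mechanism as in the statement exists, and read its output as a binary word on the columns.

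An all-one column receives $h$ additional votes and an all-zero column receives none. By switchability and Lemma 2.3(b), every $(h/10)$-menu agrees with all constant columns. By Theorem 2.6(b), some row is accused with probability at least $2/3-\gamma>1/2$.

Now remove the copies of row $j$ from $x$. By Theorem 2.6(a), row $j$ is then accused with probability at most $\gamma$. Apply (1) for each fixed matrix and accusation rule, average, and sum over $j$. On input $x$, the probability that some row is accused is at most

$$p\,e^{L/4}(\gamma+\delta/\varepsilon)\le2e^{L/4}\,m\delta/\varepsilon\le\tfrac25e^{-L/4}<\tfrac12 .$$

This is a contradiction. ∎

### A.4. Worst-case proof

*Proof of Proposition 4.10.*

(i) Let $\sigma$ be the least number $2^j\sigma_0$, $j\ge0$, that is at least $C_1\alpha_d$, where $C_1$ is a large constant. Then $3\sigma\Lambda=O(\Lambda\alpha_d+\Lambda^2L/\varepsilon)$.

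Suppose first that $\sigma\Lambda>n$. Every nonempty set is an $n$-menu. Theorem 4.4 at the largest scale shows that the output is nonempty with probability at least $1-\eta$, so the claim holds.

Suppose now that $\sigma\Lambda\le n$. When $\|\xi\|_\infty\le\sigma\Lambda$, the shifted points $p(r)+\xi_r\mathbf1$ lie in $[-n,2n]^k$. The remaining outcomes contribute at most $m^2e^{-\Lambda}\le1$ to the expected count in Lemma 4.5. Hence

$$K_\sigma\le\min\{m,\ 15(N(3n,\sigma)+1)\}=O\big(\min\{m,(n/\sigma)^d\}\big).$$

For large $C_1$, this is at most $B_\sigma/20$ by the definition of $\alpha_d$. Theorem 4.4 applies.

(ii) Let $h$ be the largest even integer that is at most $c\,\alpha_d$, for a small constant $c$. Taking $C$ large in terms of $c$ ensures $h\ge L/\varepsilon$ and $h=\Omega(\alpha_d)$. Put $N_0=\lceil10^5(\varepsilon h)^2/L\rceil$. For small $c$, the definition of $\alpha_d$ gives $h\le n/4$, $2N_0\le m$ and $N_0\le N(n/2,2h)$.

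Choose $N_0$ points of $[0,n/2]^k$ with margins above $2h$. At each point place one candidate of a set $S$ and at least one candidate outside $S$, using all $m$ candidates. The criteria of a candidate are its point plus $\min\{v_r(x),h\}\mathbf1$. They lie in $[0,n]^k$ and have sensitivity one.

Let $b$ equal $0$ on $S$ and $h/2$ elsewhere. A member of $S$ with no votes trails its twin by $h/2$ on every objective. With $h$ votes, it leads all candidates by at least $h/2$ on an objective that its point wins by more than $2h$. So $S$ is $h$-switchable with base $b$. No count exceeds $h$ on the databases of Lemma 4.7, so the cap has no effect there. That lemma rules out error $h/10$. ∎
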